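# Revisiting Clipping-Free Private Training under Fully Homomorphic Encryption: A Short Proof via the Expected Norm

Claude

*Autonomous unpublished manuscript*

## Abstract

We give a short, self-contained proof of the main theorem of Zhou et al. (2026): noisy gradient descent with polynomial approximations and a barrier term is differentially private without clipping. The difficulty is to keep the iterates in a ball on which the polynomials are accurate. The original proof does this by a worst-case geometric analysis of the gradient and the noise. We show that the *expected* norm of the next iterate stays a fixed margin below the radius of the ball, so that one Gaussian tail bound suffices. The algorithm, radius and parameter constraints are unchanged, and the conclusion is slightly stronger. We also shorten the proof of the accompanying convergence theorem for noisy training.

## 1. Introduction

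A client who outsources machine learning on sensitive data needs protection from the server that trains the model and from the users who later receive it. *Fully homomorphic encryption* (FHE) addresses the first risk, and *differential privacy* (DP) addresses the second. Combining them is costly, because FHE evaluates polynomials, while the clipping step of standard DP gradient descent requires square roots, comparisons and divisions.

**Privacy without clipping.** Zhou et al. (2026) replace clipping by a barrier term that pulls the weights toward the origin. Their polynomials are accurate only on bounded intervals, so the sensitivity of an update is controlled only while the weights lie in a certain ball. Their Theorem 5.1, which we treat as their main theorem, gives explicit conditions under which the algorithm is nevertheless DP.

**Worst-case noise vs. expected norm.** The original proof bounds both the norm of each noise vector and its projection on the current iterate. It splits the gradient and the noise into radial and orthogonal parts, maximizes over these parts in two sign regimes, and compares the two maxima. We average over the noise first. Its cross terms then vanish, and only the length of one deterministic vector remains to be estimated.

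### 1.1 Related Work

**DP training under FHE.** The only earlier proof that we know is in Zhou et al. (2026, Section 5 and Appendix C). We retain their plan of bounding the weights in order to bound the sensitivity. We also retain their division of the ball into an inner region and a shell, and their use of convexity to compare $\nabla f(\mathbf w)$ with $\nabla f(\mathbf 0)$.

**Drift bounds for Langevin algorithms.** Controlling a Gaussian step by concentration and a second moment is a known device in sampling. See, for example, Brosse et al. (2019, proof of Proposition 3). Our observation is that this device works under the exact constraints of Zhou et al., with no loss in constants.

**Privacy accounting.** Our last step is the likelihood-ratio moment method of Abadi et al. (2016), Bun and Steinke (2016) and Mironov (2017), restricted to bounded trajectories. Ganesh and Talwar (2020) make a similar restriction for Langevin dynamics.

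### 1.2 Our Contributions

**A One-Step Bound on the Weights:** We replace the pathwise analysis by one inequality for the expected norm. This removes the orthogonal decompositions, the two maximizations and their comparison, and one of the two noise events. (Sec. 3, Appendix A.1)

**Privacy without Conditioning:** The original proof invokes a composition theorem conditionally on a good event, under which the noise is no longer Gaussian. We use a single integral that needs neither conditioning nor a composition theorem. (Appendix A.2)

**A Shorter Convergence Proof:** Independently of the above, we recover the noisy convergence bound of Zhou et al., with smaller constants. (Sec. 4, Appendix B)

## 2. Notation and Background

Vectors are bold, $\|\cdot\|$ is the Euclidean norm, and logarithms are natural. A database $D$ consists of $N$ records $(\mathbf x,y)\in[-1,1]^m\times\{0,1\}$, so $\|\mathbf x\|\le\sqrt m$. Two databases are *adjacent* if one is obtained from the other by replacing a record.

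### 2.1 Properties of the Objective

In Section 3 the objective is a smooth convex function

$$f(\mathbf w)=\frac1N\sum_{(\mathbf x,y)\in D}\phi(\langle \mathbf w,\mathbf x\rangle,y).$$

Write $\phi'$ for the derivative in the first argument, and assume $0<\phi'_{\max}:=\sup|\phi'|<\infty$. The triangle inequality and convexity give, respectively,

$$\|\nabla f(\mathbf w)\|\le\sqrt m\,\phi'_{\max},\qquad \langle\nabla f(\mathbf w),\mathbf w\rangle\ge\langle\nabla f(\mathbf 0),\mathbf w\rangle\ge-\|\nabla f(\mathbf 0)\|\,\|\mathbf w\|.\tag{1}$$

### 2.2 Differential Privacy and Gaussian Noise

**Definition 2.1.** A mechanism $\mathcal M$ is $(\epsilon,\delta)$-DP if $\Pr[\mathcal M(D)\in S]\le e^\epsilon\Pr[\mathcal M(D')\in S]+\delta$ for all adjacent inputs $D,D'$ and all measurable $S$.

**Fact 2.2** (Gaussian concentration). If $\mathbf X\sim\mathcal N(\mathbf b,s^2\mathbf I_m)$ and $c>0$, then

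$$\Pr\big[\|\mathbf X\|>\mathbb E\|\mathbf X\|+cs\big]\le e^{-c^2/2}.$$

This is Theorem 5.6 of Boucheron et al. (2013) for the $s$-Lipschitz function $\mathbf z\mapsto\|\mathbf b+s\mathbf z\|$. The case $\mathbf b=\mathbf 0$ gives the bound on the noise norm that the original proof also uses.

**Fact 2.3.** If $\pi,\pi'$ are the densities of $\mathcal N(\mathbf b,s^2\mathbf I_m)$ and $\mathcal N(\mathbf b',s^2\mathbf I_m)$, and $k>0$, then completing the square gives

$$\int\pi\,(\pi/\pi')^k=\exp\!\left(\frac{k(k+1)\|\mathbf b-\mathbf b'\|^2}{2s^2}\right).$$

## 3. Privacy of Approximate Gradient Descent without Clipping

Fix an integer $T\ge1$ and parameters $\eta,\lambda,\Theta,\epsilon>0$ and $\kappa,\delta\in(0,1)$. Fix tolerances $e_f\in[0,\phi'_{\max}]$ and $e_B\ge0$. The polynomials $\tilde p'(\cdot,y)$ stand in for $\phi'(\cdot,y)$. The polynomial $P_\kappa$ stands in for $1/x$, the derivative of the logarithm in the barrier.

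> **Algorithm 1** (Zhou et al., 2026, Algorithm 3).
>
> Set $\Delta_2=2(\phi'_{\max}+e_f)\sqrt m$, $\ \sigma=2\Delta_2\sqrt{T\log(3/\delta)}/(\epsilon N)$, and $\mathbf w_0=\mathbf 0$.
>
> For $i=0,\dots,T-1$, draw a fresh $\boldsymbol\chi_i\sim\mathcal N(\mathbf 0,\sigma^2\mathbf I_m)$ and set
> $$\mathbf w_{i+1}=\mathbf w_i-\eta\Big(2\lambda P_\kappa(\Theta-\|\mathbf w_i\|^2)\,\mathbf w_i+\frac1N\sum_{(\mathbf x,y)\in D}\tilde p'(\langle\mathbf w_i,\mathbf x\rangle,y)\,\mathbf x+\boldsymbol\chi_i\Big).$$
>
> Output $\mathbf w_T$.

**Theorem 3.1** (Privacy of Algorithm 1). *Let $\epsilon\le2\log(3/\delta)$ and $d\in[0,\phi'_{\max}]$. Put $\zeta_f=e_f\sqrt m$, $\ c=\sqrt{2\log(3T/\delta)}$, $\ r=\sqrt{(1-\kappa)\Theta}$, and*

$$R=r+\eta\big(\phi'_{\max}\sqrt m+\zeta_f+2\lambda e_B\sqrt\Theta+(\sqrt m+c)\sigma\big).$$

*Let $\mathsf m_P$ and $\mathsf M_P$ be the minimum and maximum of $P_\kappa$ on $[\Theta-R^2,\kappa\Theta]$. Assume:*

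- *$|\tilde p'(z,y)-\phi'(z,y)|\le e_f$ for $|z|\le\sqrt mR$ and $y\in\{0,1\}$.*
- *$|P_\kappa(x)-1/x|\le e_B$ for $x\in[\kappa\Theta,\Theta]$.*
- *$\mathsf m_P\ge0$ and*
$$\eta\le\min\left\{\frac{\kappa\Theta}{\lambda},\ \frac1{\lambda(\mathsf M_P+\mathsf m_P)+(\phi'_{\max}-d)\sqrt m/(2r)}\right\}.\tag{2}$$
- *With $\alpha=2\eta\lambda\mathsf m_P$, $\ A=2\alpha-\alpha^2$, $\ B=-2\eta\big((1-\alpha)(d\sqrt m+c\sigma)+\zeta_f\big)$ and $C=-\eta^2\big((\sqrt m\phi'_{\max}+(\sqrt m+c)\sigma)^2-\zeta_f^2\big)$,*
$$r\ge\frac{-B+\sqrt{B^2-4AC}}{2A}.\tag{3}$$

*Then for every $D$ with $\|\nabla f(\mathbf 0)\|\le d\sqrt m$, every adjacent $D'$, and every measurable $S$,*

$$\Pr_D[\mathbf w_T\in S]\le e^\epsilon\Pr_{D'}[\mathbf w_T\in S]+\tfrac23\delta.$$

*In particular, Algorithm 1 is $(\epsilon,\delta)$-DP on inputs satisfying $\|\nabla f(\mathbf 0)\|\le d\sqrt m$.*

**Remark 3.2** (Relation to the original statement). The radius $R$, the constraints (2) and (3), and the hypothesis on $\nabla f(\mathbf 0)$ are exactly those of Zhou et al. We omit their monotonicity assumption on $P_\kappa$, which they note is not needed for privacy.

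**Remark 3.3** (Ranges of $\epsilon$ and $d$). Zhou et al. assume $\epsilon\le\log(3/\delta)$ (Section 5) and $d\le\phi'_{\max}$ (Appendix C.1) within their proof, without listing either condition in the theorem. We state both and double the range of $\epsilon$. The condition on $d$ excludes no database, by (1). Appendix C shows that the theorem becomes false if either condition is simply deleted.

The theorem rests on the following one-step bound.

**Lemma 3.4** (Expected magnitude of the weights). *Under the hypotheses of Theorem 3.1, let $\mathbf w^+$ be the result of one update on $D$ from a fixed point $\mathbf w$ with $\|\mathbf w\|\le R$. Then*

$$\mathbb E\|\mathbf w^+\|\le R-c\eta\sigma.$$

By Fact 2.2, each step from inside the ball then leaves it with probability at most $\delta/(3T)$. Inside the ball, each step is a Gaussian mechanism of bounded sensitivity. The full proofs of the lemma and the theorem are in Appendix A.

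## 4. Convergence of Approximate Gradient Descent with DP Noise

In this section $f:\mathbb R^m\to\mathbb R$ is any convex function with a $\beta$-Lipschitz gradient and a minimizer $\mathbf w^*$. The function $g$ satisfies $\|\nabla f-\nabla g\|\le\zeta$ everywhere. Starting from a fixed $\mathbf w_0$, we iterate $\mathbf w_{i+1}=\mathbf w_i-\eta(\nabla g(\mathbf w_i)+\boldsymbol\chi_i)$ with independent $\boldsymbol\chi_i\sim\mathcal N(\mathbf 0,\sigma^2\mathbf I_m)$.

Let $\psi(\mathbf w)=\langle\nabla f(\mathbf w),\mathbf w-\mathbf w^*\rangle$. Following Yu et al. (2020), $f$ has *expected curvature* $\nu>0$ if

$$\mathbb E\,\psi(\mathbf w+\boldsymbol\xi)\ge\nu\,\mathbb E\|\mathbf w+\boldsymbol\xi-\mathbf w^*\|^2\quad\text{for all }\mathbf w.$$

Here $\boldsymbol\xi\sim\mathcal N(\mathbf 0,\eta^2\sigma^2\mathbf I_m)$ is the noise that one step adds to an iterate.

**Theorem 4.1.** *If $f$ has expected curvature $\nu$ and $0<\eta\le1/(2\beta)$, then*

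$$\mathbb E\|\mathbf w_T-\mathbf w^*\|^2\le\Big(1-\frac{\eta\nu}2\Big)^T\|\mathbf w_0-\mathbf w^*\|^2+\frac{2\zeta^2}{\nu^2}+\frac{\eta m\sigma^2}{\nu}.$$

This implies the bound in Theorem 4.1 of Zhou et al., whose proof also assumes convexity and $\eta\le1/(2\beta)$. We prove it in Appendix B.

## 5. Discussion and Limitations

The parameter constraints now have a simple interpretation. Constraint (2) limits how far the barrier can push an iterate past the origin. Constraint (3) makes the expected norm drop by at least $c\eta\sigma$ in the shell $r<\|\mathbf w\|\le R$.

Like the original theorem, ours concerns full-batch training in exact arithmetic with parameters fixed in advance. It does not cover subsampling, FHE rounding errors, or the cost of choosing $d$ from the data. We have not revisited the noiseless convergence theorem of Zhou et al., whose proof is already short.

## Appendix A. Proof of Theorem 3.1

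We first prove Lemma 3.4 and then deduce privacy. To absorb the learning rate, write

$$G=\eta\sqrt m\,\phi'_{\max},\qquad G_0=\eta\sqrt m\,d,\qquad Z=\eta\zeta_f,\qquad s=\eta\sigma,\qquad K=G+s\sqrt m.$$

Then $G_0\le G$ and $R=r+2\eta\lambda e_B\sqrt\Theta+K+cs+Z$.

### A.1 Proof of Lemma 3.4

*Proof.* Let $t=\|\mathbf w\|\le R$, and put

$$\theta=1-2\eta\lambda P_\kappa(\Theta-t^2),\qquad\mathbf v=\theta\mathbf w-\eta\nabla f(\mathbf w).$$

Every record has $|\langle\mathbf w,\mathbf x\rangle|\le\sqrt mR$, so $\mathbf w^+$ is within distance $Z$ of $\mathbf v-\eta\boldsymbol\chi$. By Jensen's inequality and (1),

$$\mathbb E\|\mathbf w^+\|\le\rho+Z,\qquad\text{where}\quad\rho:=\sqrt{\|\mathbf v\|^2+ms^2}\le|\theta|t+K.\tag{4}$$

It therefore suffices to show that $\rho+cs+Z\le R$.

**Inner region: $t\le r$.** Here $\Theta-t^2\in[\kappa\Theta,\Theta]$, so (2) gives $0<2\eta\lambda/(\Theta-t^2)\le2$. Hence $|\theta|\le1+2\eta\lambda e_B$, and (4) gives $\rho\le r+2\eta\lambda e_B\sqrt\Theta+K$, as required.

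**Shell: $r<t\le R$.** Here $\mathsf m_P\le P_\kappa(\Theta-t^2)\le\mathsf M_P$, and (2) gives $2\eta\lambda\mathsf M_P\le2-\alpha-(G-G_0)/r$. Setting $a=(1-\alpha)t$, we obtain

$$-a+(G-G_0)\le\theta t\le a.$$

In particular $|\theta|t\le a$ and $\alpha\le1$. It follows that

$$\|\mathbf v\|^2\le a^2+2aG_0+G^2.$$

Indeed, if $\theta\ge0$, expanding the square and using (1) gives $\|\mathbf v\|^2\le(\theta t)^2+2\theta tG_0+G^2$. If $\theta<0$, the triangle inequality gives $\|\mathbf v\|\le-\theta t+G\le a+G_0$.

Thus $\rho^2\le a^2+2aG_0+K^2$, while $\rho\le a+K$ by (4). Substituting both bounds into $\rho^2+2cs\rho+c^2s^2$ yields

$$(\rho+cs)^2\le a^2+2a(G_0+cs)+(K+cs)^2=(t-Z)^2-(At^2+Bt+C).\tag{5}$$

The equality holds because $A=1-(1-\alpha)^2$, $\ B=-2(1-\alpha)(G_0+cs)-2Z$ and $C=Z^2-(K+cs)^2$.

Since $0\le\alpha\le1$ and (3) presupposes $A\ne0$, we have $0<A\le1$. By (3), $t$ exceeds the larger root of the quadratic. Hence $At^2+Bt+C\ge0$ and $t\ge-B/(2A)\ge Z$. Taking square roots in (5) gives $\rho+cs+Z\le t\le R$. ∎

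### A.2 From Bounded Weights to Privacy

*Proof of Theorem 3.1.* Let $E$ be the set of trajectories $(\mathbf w_1,\dots,\mathbf w_T)$ with $\|\mathbf w_i\|\le R$ for all $i$. Given $\mathbf w_i$, the next iterate is Gaussian with covariance $s^2\mathbf I_m$. By Lemma 3.4 and Fact 2.2, a step on $D$ from any point of the ball leaves it with probability at most $e^{-c^2/2}=\delta/(3T)$. Summing over the time of first exit gives $\Pr_D[E^c]\le\delta/3$.

Let $\pi,\pi'$ be the trajectory densities under $D,D'$. Each is a product of $T$ Gaussian transition densities. At a point $\mathbf w$ of the ball, every record satisfies $\|\tilde p'(\langle\mathbf w,\mathbf x\rangle,y)\,\mathbf x\|\le\Delta_2/2$, so the two transition means differ by at most $\eta\Delta_2/N$.

Put $L=\log(3/\delta)$ and $k=2L/\epsilon$. Integrate out $\mathbf w_T,\dots,\mathbf w_1$ in that order. On $E$ the preceding iterate always lies in the ball, so Fact 2.3 bounds each integral in turn and gives

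$$\int_E\pi\,(\pi/\pi')^k\le\exp\!\left(\frac{Tk(k+1)\Delta_2^2}{2N^2\sigma^2}\right)=e^{L/2+\epsilon/4}\le e^L.$$

Pointwise we have $\pi\le e^\epsilon\pi'+e^{-k\epsilon}\pi\,(\pi/\pi')^k$, since the second term is at least $\pi$ wherever the first is not. Integrating this over $E\cap\{\mathbf w_T\in S\}$, we conclude that

$$\Pr_D[\mathbf w_T\in S]\le e^\epsilon\Pr_{D'}[\mathbf w_T\in S]+e^{-2L}e^{L}+\Pr_D[E^c]\le e^\epsilon\Pr_{D'}[\mathbf w_T\in S]+\tfrac23\delta.\qquad∎$$

## Appendix B. Proof of Theorem 4.1

As in Yu et al. (2020), the exact gradient step contracts in mean square. We absorb the approximation error with one weighted inequality. The first step needs a separate estimate, because $\mathbf w_0$ carries no noise.

*Proof.* Put $u_i=\mathbb E\|\mathbf w_i-\mathbf w^*\|^2$, $\ h=\eta\nu$, $\ n=m\eta^2\sigma^2$ and $U=2\zeta^2/\nu^2+n/h$. Since $\psi(\mathbf w)\le\beta\|\mathbf w-\mathbf w^*\|^2$, we have $\nu\le\beta$ and $h\le1/2$. We show by induction that $u_i\le(1-h/2)^iu_0+U$.

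Co-coercivity (Nesterov, 2004, Theorem 2.1.5) gives $\|\nabla f(\mathbf w)\|^2\le\beta\psi(\mathbf w)$, and hence

$$\|\mathbf w-\eta\nabla f(\mathbf w)-\mathbf w^*\|^2\le\|\mathbf w-\mathbf w^*\|^2-\tfrac32\eta\,\psi(\mathbf w).$$

Apply $\|\mathbf a+\mathbf b\|^2\le\|\mathbf a\|^2/(1-h/2)+2\|\mathbf b\|^2/h$, where $\mathbf b$ is the approximation error and $\|\mathbf b\|\le\eta\zeta$. Adding the noise variance $n$ gives

$$u_{i+1}\le\frac{u_i-\frac32\eta\,\mathbb E\psi(\mathbf w_i)}{1-h/2}+hU.\tag{6}$$

For $i\ge1$, expected curvature gives $\eta\,\mathbb E\psi(\mathbf w_i)\ge hu_i$. So (6) yields $u_{i+1}\le(1-h)u_i+hU$, which is the inductive step.

For $i=0$, the Lipschitz bound and Cauchy–Schwarz give $\mathbb E\psi(\mathbf w_0+\boldsymbol\xi)\le\psi(\mathbf w_0)+\beta\sqrt{n(u_0+n)}$. By expected curvature and the AM–GM inequality,

$$\eta\,\psi(\mathbf w_0)\ge h(u_0+n)-\tfrac12\sqrt{n(u_0+n)}\ge\tfrac23hu_0-\tfrac{3n}{16h}.$$

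Now (6) gives $u_1\le(1-h/2)u_0+\frac38U+\frac12U$, which is the base case. ∎

## Appendix C. On the Ranges of $\epsilon$ and $d$

These examples justify Remark 3.3 and are not used in the proofs above. In both, take

$$m=N=\eta=\lambda=1,\qquad\kappa=\tfrac12,\qquad\Theta=2r^2,\qquad e_B=2,\qquad\phi(z,y)=z,$$

with $r>1$ and $P_\kappa$ constant. All constraints involving $P_\kappa$ will hold strictly. By continuity, the examples persist if $P_\kappa$ is given a small negative slope to make it strictly decreasing.

**Large $\epsilon$.** Let $T=d=1$, $e_f=0$, $\tilde p'=1$, $P_\kappa=1/4$, $\delta\le1/4$ and $\epsilon=16\log(3/\delta)$. Constraints (2) and (3) hold for large $r$, and the output is $w_1=-x-\chi_0$. The event $\{w_1\le-1\}$ has probability $1/2$ when $x=1$, and at most $e^{-2/\sigma^2}=e^{-2\epsilon}$ when $x=-1$. Privacy would require $1/2\le e^{-\epsilon}+\delta$, which is false.

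**Large $d$.** Fix $\epsilon$ and $\delta$. Let $e_f=1$, $P_\kappa=3/2$, $r=1+(1+c)\sigma$, $d=1+5r$ and $\tilde p'(z,y)=1+yz/R$. Constraint (2) reads $1\le\min\{r^2,2\}$. Also $A=-3$ and

$$Ar^2+Br+C=(r-1)^2+15r^2+4r(1+c\sigma)>0.$$

So $r$ exceeds the smaller root, which is now the right-hand side of (3).

On the record $(1,y)$ the update is $w_{i+1}=-(2+y/R)w_i-1-\chi_i$. Thus $w_T$ is Gaussian with variance $\sigma^2\sum_{j<T}(2+y/R)^{2j}$. The ratio of the variances for $y=1$ and $y=0$ is at least $\frac14(1+\frac1{2R})^{2T-2}$. This tends to infinity with $T$, because $R=O(\sqrt{T\log T})$. The total variation distance between the two outputs therefore tends to $1$, and $(\epsilon,\delta)$-DP fails for large $T$.
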